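# Approximate Linear Programming for Queueing Networks in Heavy Traffic: A Quasi-Polynomial Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a form of approximate linear programming that finds near-optimal average-cost policies for heavily loaded queueing networks, with no hypothesis on the quality of the basis functions. We consider open Markovian networks with preemptive service and linear holding costs, of any topology and with any number of bottlenecks. Flexible servers and routing decisions are allowed under a uniqueness condition on the nominal flows. Let $\kappa$ bound the size of the network and the magnitudes of its data, and let $\rho$ be the load. When $1-\rho\le(\varepsilon/\kappa)^A$, for a large absolute constant $A$, one randomly generated linear program of size $(\kappa/\varepsilon)^{O(\varepsilon^{-1}\log(\kappa/\varepsilon))}$ yields a policy within a factor $1+\varepsilon$ of optimal. In the same regime, a program of size polynomial in $\kappa$ yields a factor $O(\log\kappa)$. At other loads the guarantees hold up to an additive term independent of the load. The basis functions are polynomials in the recent noise, and the policies are randomized and depend on the history. A two-station example shows that polynomials in the state, of any degree, cannot even approximate the optimal average cost in the usual program.

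## 1 Introduction

Queueing networks are a standard example of the *curse of dimensionality*: the number of relevant states is exponential in the number of buffers. Approximate linear programming (ALP), introduced by Schweitzer and Seidmann [25], responds by restricting an intractable linear program to the span of a few basis functions. De Farias and Van Roy [12] studied ALP under the average-cost criterion. They showed on a controlled queue that an accurate estimate of the optimal average cost can come with an unstable policy, and they proposed a second phase aimed at the policy. Their bounds and later ones [14, 27] are stated in terms of how well the basis fits the differential cost function. Work on the choice of state-relevance weights, such as [22], also takes the basis as given. These results do not say whether a manageable basis exists that leads to a near-optimal policy for a general network.

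Other approaches leave the same question open. Linear programs built from quadratic functions bound the optimal cost [6, 21], without a general guarantee of tightness. Heavy-traffic optimality is known under complete resource pooling [3, 11] and when a workload relaxation has a pointwise optimal solution [23]. A constant factor is known for input-queued switches [26]. General networks lead to high-dimensional Brownian control problems, for which recent methods [1, 2] are evaluated numerically. Exact optimization of closed networks requires exponential time [24].

We show that an explicit basis of quasi-polynomial size suffices in heavy traffic. Our contributions are as follows.

**Analysis of polynomial bases in the state.** For two queues in tandem, the first-phase ALP of [12] underestimates the optimal cost by a factor proportional to the ratio of the holding costs, whatever the degree of the polynomials.

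**Proposal of a two-phase ALP with polynomials in the noise.** The first phase represents queue lengths and allocations as polynomials in the noise observed so far. It estimates the optimal average cost. The second phase turns its solution into a stable policy. The basis is adequate for the following reason. Regard the observed noise as a slightly corrupted copy of some other noise, and average the optimal response to the latter. Linear constraints survive this averaging, and the averaged response is close to a polynomial of logarithmic degree. It compensates for slightly less noise than is present, but diffusion scaling converts that loss into a slightly larger cost.

**Development of performance bounds that need no approximation hypothesis.** Let $\kappa$ bound the size and the data of a network satisfying the assumptions of Section 2. These cover all Markovian multiclass networks. If $1-\rho\le(\varepsilon/\kappa)^A$, then degree $O(\varepsilon^{-1}\log(\kappa/\varepsilon))$ gives a policy within a factor $1+\varepsilon$ of the best nonanticipating policy. Degree two gives a factor $O(\log\kappa)$. The number of variables and constraints does not depend on the load. For fixed $\varepsilon$, and with $n$ buffers and polynomially bounded data, it is $n^{O(\log n)}$. We know of no published algorithm that achieves even a dimension-free constant factor for general networks in subexponential time.

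Several ingredients come from earlier work. Polynomial decision rules appear in [4, 5]. Low-degree approximation of functions smoothed by Gaussian noise is familiar in learning theory [10, 20]. Constraint sampling for ALP is studied in [13], and penalized constraint violations in [15]. Our policy is a discrete-review policy in the sense of [17].

## 2 Queueing Networks and the Curse of Dimensionality

We consider a network with $n$ buffers, $J$ activities and $K$ resources. Jobs arrive at buffer $i$ in a Poisson stream of rate $a_i$, with $a\ne0$. Activity $j$ works on buffer $i(j)$. When run at level $u_j$, it completes jobs at rate $\mu_ju_j$. A completed job moves to buffer $l\ne i(j)$ with probability $P_{jl}$ and otherwise leaves. The allocation $u$ must lie in
$$\mathcal U=\{u\ge0:\ Cu\le\mathbf 1\},$$
where $C\in[0,1]^{K\times J}$ has an entry equal to one in every column. The only other restriction is that $u_j=0$ while buffer $i(j)$ is empty. Thus service is preemptive and capacity can be split.

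A *policy* $\pi$ is any nonanticipating, possibly randomized, rule for choosing $u$. Let $X(t)$ be the vector of queue lengths, with $X(0)=0$. Given holding costs $c$, define
$$\lambda_\pi=\limsup_{T\to\infty}\frac1T\int_0^T\mathrm E\,c^TX(t)\,dt,\qquad \lambda^*=\inf_\pi\lambda_\pi .$$

An *event* is an arrival to a buffer, a move between two buffers, or a departure from a buffer. An event of type $e$ changes the state by $\xi_e\in\{-1,0,1\}^n$ and has rate $q_e(u)$, which is affine in $u$. The drift is $\sum_eq_e(u)\xi_e=a-Ru$. Column $j$ of $R$ has entry $\mu_j$ in row $i(j)$ and entry $-\mu_jP_{jl}$ in each other row $l$. The *load* is
$$\rho=\min\{\|Cu\|_\infty:\ u\ge0,\ Ru=a\}.$$
We fix a minimizer $\bar u$, write $\bar q_e=q_e(\bar u)$, and assume that $\theta=1-\rho$ is positive.

**Assumption 1 (Bounded data).** *Each of $n$, $J$, $K$, the number of event types, $\sum_ia_i+\sum_j\mu_j$, $\sum_ic_i$ and $\max_i1/c_i$ is at most $\kappa$. One activity can be designated for each buffer so that a job starting anywhere, served by designated activities at level one, leaves in expected time at most $\kappa$.*

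**Assumption 2 (Determined flows).** *For every $u\in\mathcal U$ there is $u'\in\mathcal U$ with the same event rates and $\|u'-\bar u\|_1\le\kappa(\theta+\|a-Ru\|_1)$.*

A *multiclass network* has one activity for each buffer. In that case the $i$th column of $R^{-1}$ lists the expected remaining service times of a job in buffer $i$, so Assumption 2 follows from Assumption 1 with $u'=u$. For other networks, Assumption 2 is a quantitative version of the usual requirement that the static planning problem have a unique solution in heavy traffic [18]. Neither assumption bounds $\theta$ from below.

Both assumptions survive an increase in $\kappa$. Until Theorem 3, we take $\kappa$ to be an integer larger than a suitable absolute constant, and numerical inequalities are asserted only for such $\kappa$. We write $y^-=\max(-y,0)$.

**Lemma 1.** *(a) If some $u\in\mathcal U$ satisfies $Ru\ge a+z$, then some such $u$ also satisfies $\|u-\bar u\|_1\le\kappa(\theta+\|z\|_1)$.*

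*(b) The policy that uses the levels $\bar u/\rho$ on nonempty buffers has average cost at most $\kappa/\theta$.*

*(c) If $\theta\le1/2$, then $\lambda^*\ge\kappa^{-4}/\theta$.*

**Proof:** (a) Choose such a $u$ minimizing $\sum_ju_j$. Suppose $(Ru)_i>a_i+z_i$. Then no activity works on buffer $i$, since its level could be lowered without decreasing any other coordinate of $Ru$. Hence $(Ru)_i\le0$, and $z_i<(Ru-a)_i\le0$. It follows that $\|Ru-a\|_1\le\|z\|_1$. Now apply Assumption 2, noting that equal event rates give equal drifts.

(b) The buffers that receive jobs form an open Jackson network with utilizations at most $\rho$. Each has mean length at most $1/\theta$.

(c) The argument in (a), with $z=0$, shows that $Ru=a$ may be relaxed to $Ru\ge a$ in the definition of $\rho$. By duality, there are $w\ge0$ and a probability vector $p$ with $w^TR\le p^TC$ and $w^Ta=\rho$. Iterating $w_{i(j)}\le1/\mu_j+\sum_lP_{jl}w_l$ along the designated activities gives $w\le\kappa\mathbf 1$. The Cauchy–Schwarz inequality gives $\sum_ia_iw_i^2\ge1/(4\kappa)$.

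The process $Y=w^TX$ satisfies $0\le Y\le\kappa^2c^TX$ and has drift at least $-\theta$. Let $f(y)=\int_0^y\min(z,m)\,dz$. Using convexity for the service events and the exact quadratic term for the arrivals, the drift of $f(Y)$ is at least $-\theta Y+(8\kappa)^{-1}1\{Y\le m-\kappa\}$. If $\lambda_\pi<\infty$, there are times $T\to\infty$ along which $\mathrm EY(T)$ is bounded. Averaging the drift up to these times and applying Markov's inequality gives
$$\theta\kappa^2\lambda_\pi\ge\frac1{8\kappa}\Big(1-\frac{\kappa^2\lambda_\pi}{m-\kappa}\Big).$$
Let $m\to\infty$. $\square$

## 3 Polynomials in the state: a counterexample

In continuous time, the first-phase ALP of [12] maximizes $\lambda$ over functions $h$ in the span of the basis, subject to
$$c^Tx+\sum_eq_e(u)\big(h(x+\xi_e)-h(x)\big)\ge\lambda\quad\text{for all states }x\text{ and all }u\text{ allowed at }x.\tag{1}$$
Consider two unit-rate servers in tandem, with arrival rate $\rho$ and holding costs $c=(1/\kappa,1)$. The drift is $b(u)=(\rho-u_1,\,u_1-u_2)$.

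**Proposition 1.** *In this network $\lambda^*\ge\rho^2/(2\theta)$, while every polynomial $h$ satisfying (1) has $\lambda\le2+1/(\kappa\theta)$.*

**Proof:** Take a policy of finite cost. Form time averages along a sequence $T\to\infty$ on which $\mathrm E\|X(T)\|_1$ is bounded and the averages below converge. Let $p_k$ be the average of $\Pr(X_2=k)$, and let $\iota_k$ be the average of $\mathrm E[(1-u_2)1\{X_2=k\}]$. Flow balance gives $\sum_k\iota_k\le\theta$. We have $p_0=\iota_0$, and balancing the crossings between $k$ and $k+1$ gives $p_{k+1}\le p_k+\iota_{k+1}$. Hence $p_k\le\theta$ for all $k$. The average of $\mathrm EX_2$ is therefore at least $\sum_{k\ge1}(1-k\theta)^+\ge\rho^2/(2\theta)$.

Suppose $h$ has degree at least three, with leading homogeneous part $h_0$. Letting $x$ grow along positive integer rays in (1) gives $\nabla h_0(x)^Tb(u)\ge0$ for all $u\in[0,1]^2$. These drifts cover a neighborhood of zero, so $h_0=0$, a contradiction. Thus $h$ has a constant Hessian $Q$.

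Letting one coordinate of $x$ grow gives $c+Qb(u)\ge0$. The choices $u=(1,1)$ and $u=(0,\rho)$ yield $\theta Q_{11}\le1/\kappa$ and $\rho(Q_{22}-Q_{12})\le1$. At $x=(1,1)$ and $u=(\rho,\rho)$, constraint (1) reads
$$\lambda\le1+1/\kappa+\rho(Q_{11}-Q_{12}+Q_{22})\le2+1/(\kappa\theta).\qquad\square$$

The ratio of the two bounds tends to $\kappa/2$ in heavy traffic. Raising the degree does not help, because the constraints at remote states eliminate the higher-order terms.

## 4 A Gaussian relaxation

We now describe the program to which our basis will be applied. Until Theorem 3, we assume $\theta\le\kappa^{-2000}$ and set
$$H=\kappa^{60},\qquad s=\kappa^{-8}/\theta .$$
The exponents are chosen for ease of checking. By Lemma 1,
$$\kappa^4\le\lambda^*/s\le\kappa^9.\tag{2}$$

Let $\Xi$ be the matrix with columns $\sqrt{\bar q_e}\,\xi_e$. Its rows have Euclidean norm at most $\sqrt\kappa$. Let $g_1,\dots,g_H$ be independent standard Gaussian vectors indexed by event types.

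Fix a scale $\sigma\in[s/\sqrt\kappa,s]$. We measure queue lengths in units of $\sigma$ and time in periods of length $\sigma^2$. A *plan* consists of vectors $x_t\in\Re^n$ and $v_t\in\Re^J$, for $t=1,\dots,H$, that are functions of $g_1,\dots,g_t$. We put $x_0=0$. The plan is *feasible at scale* $\sigma$ if, for all $t$,
$$x_t\ge0,\qquad x_t\ge x_{t-1}+\Xi g_t-Rv_t,\qquad v_t\ge-\sigma\bar u,\qquad Cv_t\le\sigma(\mathbf 1-C\bar u).\tag{3}$$
The last two conditions say that $\bar u+v_t/\sigma\in\mathcal U$. Define
$$\mathrm{cost}=\sum_{t=1}^H\omega_tc^Tx_t,\qquad \omega_t=1/H\ \ (1\le t<H),\qquad\omega_H=1/\kappa .$$
The large final weight discourages the plan from leaving many jobs behind.

Put $\omega_0=0$. The dynamic programming recursion for this problem starts from $V_H(x)=\omega_Hc^Tx$ and continues with
$$\begin{aligned}U_t(z)&=\min\{V_t(x):\ x\ge0,\ x\ge z-Rv,\ \bar u+v/\sigma\in\mathcal U\},\\ V_{t-1}(x)&=\omega_{t-1}c^Tx+\mathrm E\,U_t(x+\Xi g_t).\end{aligned}$$
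Let $\Gamma(\sigma)=V_0(0)$.

By induction, these functions are finite, convex and nondecreasing, and the minima are attained. Raising the argument by $r\mathbf 1$, with $r\ge0$, raises each of them by at most $r\|c\|_1\sum_t\omega_t\le2\kappa r$, since one can raise all later states by $r\mathbf 1$. Together with monotonicity this gives
$$|U_t(z)-U_t(z')|\le2\kappa\|z-z'\|_\infty.\tag{4}$$

We pass between Poisson and Gaussian noise by the quantile coupling. Given a Poisson variable $N$ of mean $m$, apply its randomized distribution function and then the normal quantile function. The result $g$ is standard Gaussian. This coupling attains the Wasserstein distance, so the $L^1$ Berry–Esseen theorem [16] gives, uniformly in $m$,
$$\mathrm E\,|N-m-\sqrt m\,g|=O(1).\tag{5}$$

Our first result shows that the relaxation bounds the cost of every policy from below.

**Lemma 2.** *We have $\Gamma(\sigma)\le(1+1/\kappa)\lambda^*/\sigma+1\le\kappa^{10}$.*

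**Proof:** Take a policy with $\lambda_\pi\le2\kappa/\theta$ and a starting time $t_0$. For this proof only, let $x_t=X(t_0+t\sigma^2)/\sigma$ for $0\le t\le H$. Let $\hat u_t\in\mathcal U$ be the average allocation during period $t$. Then
$$x_t=x_{t-1}+\zeta_t-R\sigma(\hat u_t-\bar u),$$
where $\zeta_t$ is the scaled martingale increment of $X$. Hence $V_t(x_t)\ge U_t(x_{t-1}+\zeta_t)$.

We next couple $\zeta_t$ with a Gaussian vector. We use Meyer's time-change theorem [8]. It states that counting processes with no common jumps and with continuous unbounded compensators become independent unit-rate Poisson processes, independent of the initial history, when each is run on the clock of its compensator. Apply it to the event counts in period $t$, each continued after the period by an independent Poisson process.

Let $M_e$ be the resulting compensated processes, and put $I_e=\sigma^2q_e(\hat u_t)$. Then $\sigma\zeta_t=\sum_e\xi_eM_e(I_e)$. Since $I_e$ is a bounded stopping time on the clock of $M_e$,
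$$\mathrm E\big(M_e(I_e)-M_e(\sigma^2\bar q_e)\big)^2=\mathrm E|I_e-\sigma^2\bar q_e| .$$
Apply (5) to the independent variables $M_e(\sigma^2\bar q_e)$. This produces a standard Gaussian vector $g_t$, independent of $x_{t-1}$, such that
$$\delta_t:=\mathrm E\|\zeta_t-\Xi g_t\|_\infty\le\frac1\sigma\sum_e\Big(\sqrt{\mathrm E|I_e-\sigma^2\bar q_e|}+O(1)\Big).$$
By (4),
$$\mathrm EV_t(x_t)\ge\mathrm EV_{t-1}(x_{t-1})-\omega_{t-1}\mathrm Ec^Tx_{t-1}-2\kappa\delta_t.$$
Summing over $t$ and using $V_0(x_0)\ge V_0(0)$, we obtain
$$\Gamma(\sigma)\le\sum_t\omega_t\,\mathrm Ec^Tx_t+2\kappa\sum_t\delta_t .$$

Average this inequality over $t_0\in[0,T]$ and let $T\to\infty$. The first sum contributes at most $(1+1/\kappa)\lambda_\pi/\sigma$. For the second, Assumption 2 gives
$$|I_e-\sigma^2\bar q_e|\le\kappa^2\big(\sigma^2\theta+\sigma\|x_t\|_1+\sigma\|x_{t-1}\|_1+\sigma\|\zeta_t\|_1\big).$$
Here $\sigma^2\theta\le1/\theta$ and $\sigma\mathrm E\|\zeta_t\|_1\le\sigma\kappa^{3/2}\le1/\theta$. Each of the two middle terms has limiting average at most $\kappa\lambda_\pi\le2\kappa^2/\theta$. So the average of $\mathrm E|I_e-\sigma^2\bar q_e|$ is at most $\kappa^5/\theta$.

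By Jensen's inequality and $\sigma\ge\kappa^{-9}/\theta$, the average of $\delta_t$ is at most $\kappa^{13}\sqrt\theta$. The second sum therefore contributes at most $2\kappa^{74}\sqrt\theta\le1$. Take the infimum over $\pi$, and use (2) for the last inequality in the statement. $\square$

We also need tail bounds for an optimal plan.

**Lemma 3.** *There are a plan feasible at scale $\sigma$, with $\mathrm E[\mathrm{cost}]=\Gamma(\sigma)$, and a random variable $G\ge1$, with $\mathrm E(G-1)^2\le e^{-\kappa/3}$, such that for all $t$*
$$\|x_H\|_1\le\kappa^{35}G,\qquad\|x_t\|_1\le\kappa^{94}G,\qquad\|v_t\|_\infty\le\kappa^{96}G,\qquad\|\Xi g_t\|_\infty\le\kappa G .$$

**Proof:** Let $x_t$ be the minimizer of least Euclidean norm in the definition of $U_t(x_{t-1}+\Xi g_t)$. Let $v_t$ be the vector of least Euclidean norm that then satisfies (3). Both choices are measurable. The recursion gives
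$$\mathrm{cost}-\Gamma(\sigma)=\sum_t\Big(U_t(x_{t-1}+\Xi g_t)-\mathrm E\big[U_t(x_{t-1}+\Xi g_t)\mid g_1,\dots,g_{t-1}\big]\Big).$$
By (4), the $t$th term is $2\kappa^{3/2}$-Lipschitz in $g_t$. A centered $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathrm Ee^{\alpha f}\le e^{\alpha^2\ell^2/2}$ [7]. Applying this conditionally in each period yields, for $y\ge0$,
$$\Pr(\mathrm{cost}\ge\Gamma(\sigma)+y)\le\exp\big(-y^2/(8\kappa^{63})\big).$$

Set $G=\max\{1,\ \kappa^{-33}\mathrm{cost},\ \kappa^{-1}\max_t\|\Xi g_t\|_\infty\}$. Since $\Gamma(\sigma)\le\kappa^{10}$, a union bound gives $\Pr(G>y)\le3\kappa^{61}e^{-\kappa y^2/2}$ for $y\ge1$. This implies the bound on $\mathrm E(G-1)^2$.

The bounds on the states follow from $\|x_t\|_1\le\kappa\,\mathrm{cost}/\omega_t$. Finally, Lemma 1(a) and the choice of $v_t$ give
$$\|v_t\|_\infty\le\kappa\big(\sigma\theta+\|x_{t-1}+\Xi g_t-x_t\|_1\big)\le\kappa^{96}G.\qquad\square$$

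## 5 The first phase: polynomials in the noise

A square-integrable function $f$ of a standard Gaussian vector $g$ has an orthogonal expansion $f=\sum_kf_k$, where $f_k$ is a combination of Hermite polynomials of total degree $k$. For $0<\gamma<1$ and $D\ge1$, define
$$\mathcal Tf=\sum_{k=0}^D\gamma^kf_k .$$
This linear operator is a contraction in $L^2$. It preserves expectations, multiplies linear functions by $\gamma$, and introduces no new variables. The next lemma shows that it almost preserves positivity, in every dimension. Part (b) is related in spirit to the Gaussian correlation inequality of Chakrabarti and Regev [9].

**Lemma 4.** *Let $f\ge0$ be square integrable.*

*(a) For every $D$, $\ \mathrm E(\mathcal Tf)^-\le\gamma^D\|f\|_{L^2}$.*

*(b) For $D=2$, $\ \mathrm E(\mathcal Tf)^-\le e^{-1/(4\gamma^2)}\|f\|_{L^2}$.*

**Proof:** (a) Let $g'$ be an independent copy of $g$. Mehler's formula gives
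$$\sum_{k\ge0}\gamma^kf_k(g)=\mathrm E\big[f(\gamma g+\sqrt{1-\gamma^2}\,g')\mid g\big]\ge0.$$
The terms with $k>D$ have total $L^2$ norm at most $\gamma^D\|f\|_{L^2}$.

(b) We may assume $m=\mathrm Ef>0$. Let $\nu$ be the probability measure with density $f/m$ relative to the standard Gaussian. Let $\beta$ be its mean and $\Sigma$ its covariance matrix, which is positive definite. Put
$$Q=\mathrm{tr}(\Sigma-I)+\beta^T\beta-g^T(\Sigma-I)g .$$
Then $f_1=m\beta^Tg$ and $f_2=\frac m2\big((\beta^Tg)^2-Q\big)$, so
$$\mathcal Tf=\frac m2\Big((1+\gamma\beta^Tg)^2+1-\gamma^2Q\Big)\ge\frac m2(1-\gamma^2Q).$$

A Gaussian integral gives
$$\ln\mathrm Ee^{Q/2}=\tfrac12\big(\mathrm{tr}(\Sigma-I)+\beta^T\beta-\ln\det\Sigma\big).$$
This is the relative entropy of $N(\beta,\Sigma)$ with respect to $N(0,I)$. A Gaussian maximizes entropy for a given mean and covariance, so this quantity is at most the relative entropy of $\nu$. By Jensen's inequality, the latter is at most $\ln\mathrm E(f/m)^2$. Hence $\mathrm Ee^{Q/4}\le\|f\|_{L^2}/m$. Using $y^+\le e^{y-1}$, we conclude that
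$$\mathrm E(\mathcal Tf)^-\le2m\gamma^2\,\mathrm E\Big(\frac Q4-\frac1{4\gamma^2}\Big)^+\le e^{-1/(4\gamma^2)}\|f\|_{L^2}.\qquad\square$$

Let $L=1000\ln\kappa$. We use one of two settings:
$$D\ge L,\ \ \gamma=e^{-L/D};\qquad\text{or}\qquad D=2,\ \ \gamma=(4L)^{-1/2}.\tag{6}$$
In both, $\gamma^{-2}\le\kappa$. Applying Lemma 4 to $f^+$ and the contraction property to $f^-$ shows that every square-integrable $f$ satisfies
$$\mathrm E(\mathcal Tf)^-\le\kappa^{-1000}\|f\|_{L^2}+\|f^-\|_{L^2}.\tag{7}$$

We can now state the first phase. Each coordinate of $x_t$ and $v_t$ is a linear combination of the orthonormal Hermite polynomials of degree at most $D$ in $g_1,\dots,g_t$. Let $r\in\Re^p$ collect the coefficients, where $p=\kappa^{O(D)}$. We impose (3) at scale $s$, together with the caps
$$-\kappa^{100}\mathbf 1\le v_t\le\kappa^{100}\mathbf 1,\qquad x_H\le\kappa^{36}\mathbf 1.\tag{8}$$
These are at most $\kappa^{62}$ scalar inequalities. Each has the form $\ell(x,v,g)+b\ge0$, with $\ell$ linear and $b\ge0$ constant. Let $\mathrm{viol}$ be the sum of the negative parts of their left sides, and define
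$$F(r)=\mathrm E\big[\mathrm{cost}+\kappa^{800}\,\mathrm{viol}\big].$$
Let $\hat F(r)$ be the corresponding average over $S$ independently sampled noise paths. The *first-phase ALP* is
$$\min_r\ \hat F(r)\qquad\text{s.t.}\quad\|r\|_\infty\le\kappa^{100}.\tag{9}$$
It becomes a linear program when a variable is added for each negative part. We denote its solution by $\hat r$ and its value by $\Lambda$.

**Theorem 1.** *In either setting of (6), there is $S=\kappa^{O(D)}$ such that, with probability at least $1-1/\kappa$,*
$$F(\hat r)\le\Lambda+1\qquad\text{and}\qquad s\Lambda\le(1+2/\kappa)\,\gamma^{-2}\lambda^*.\tag{10}$$

**Proof:** Take the plan $(x,v)$ of Lemma 3 at scale $\sigma=\gamma s$. Define
$$\tilde x_t=\mathcal Tx_t/\gamma,\qquad\tilde v_t=\mathcal Tv_t/\gamma .$$
This is a polynomial plan with expected cost $\Gamma(\gamma s)/\gamma$. By Lemma 3, its coefficient vector $\tilde r$ lies in the box of (9).

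Consider one of the inequalities $\ell+b\ge0$, and let
$$f=\ell(x,v,g)/\gamma+\min(b,\kappa^{100}).$$
Since $\mathcal Tg=\gamma g$, we have $\ell(\tilde x,\tilde v,g)+b\ge\mathcal Tf$. Lemma 3 gives $|\ell(x,v,g)|/\gamma\le\kappa^{98}G$, so $\|f\|_{L^2}\le2\kappa^{100}$. Moreover, $f^-\le\kappa^{100}(G-1)$, as the following three cases show.

- If the inequality belongs to (3) and $b<\kappa^{100}$, then $f\ge0$, because $(x,v)$ is feasible at scale $\gamma s$.
- If $b\ge\kappa^{100}$, the claim follows from the bound on $|\ell|$.
- If the inequality is a cap on $x_H$, it follows from $\|x_H\|_1/\gamma\le\kappa^{36}G$.

By (7), each inequality has expected violation at most $3\kappa^{-900}$ under the polynomial plan. Therefore $F(\tilde r)\le\Gamma(\gamma s)/\gamma+1$.

It remains to bound the sampling error. The cost, and each term of $\mathrm{viol}$, has the form $\phi(\psi_0+\sum_mr_m\psi_m)$. Here $\phi$ is 1-Lipschitz with $\phi(0)=0$, and $\|\psi_m\|_{L^2}\le\kappa$ for all $m$. The constant $b$ is absorbed in $\phi$. By symmetrization and the contraction inequality for Rademacher averages [7], the sampling error of one term, maximized over the box, has expectation at most $4\kappa(1+p\kappa^{100})/\sqrt S$.

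Some $S=\kappa^{O(1)}p^2$ thus gives $\mathrm E\sup_r|\hat F(r)-F(r)|\le1/\kappa$. With probability at least $1-1/\kappa$ the supremum is at most one. In that case $F(\hat r)\le\Lambda+1$, and Lemma 2 gives
$$\Lambda\le F(\tilde r)+1\le(1+1/\kappa)\frac{\lambda^*}{\gamma^2s}+\sqrt\kappa+2 .$$
The lower bound in (2) absorbs the last two terms. $\square$

## 6 The second phase: a performance bound

Let $(x_t,v_t)$ now be the polynomial plan given by $\hat r$. Polynomials can behave badly on rare noise paths, and the example in [12] shows how errors in rarely visited states can make a system unstable. The *second phase* prevents this by restarting the plan at regular intervals and reserving a little capacity for whatever it leaves behind.

Set $\hat s=s/(1-2/\kappa)$ and $\tau=\hat s^2$. The policy $\hat\pi$ divides time into episodes of $H+1$ periods of length $\tau$. Jobs that arrived during the current episode are *current*. All others form the *backlog*. The policy follows three rules.

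1. **Current jobs.** In period $t+1$ of an episode, these jobs receive a constant allocation $u_t$. We set $u_0=\bar u$. For $t\ge1$ we set
$$u_t=\tfrac2\kappa\bar u+\big(1-\tfrac2\kappa\big)(\bar u+v_t/s)^+,$$
provided the inequalities in (3) and (8) that involve only $v_t$ have total violation at most $\kappa^{-9}$. Otherwise $u_t=\bar u$. An activity with no current job in its buffer leaves this allocation unused, and the policy simulates the completions that would have occurred.

2. **Observed noise.** Given the past, the counts of real and simulated events of current jobs in period $t$ are independent Poisson variables with means $\tau q_e(u_{t-1})$. The policy converts them into $g_t$ by the quantile coupling and then evaluates $v_t$. The vectors $g_t$ are independent and exactly standard Gaussian.

3. **Backlog.** These jobs are served one at a time, in the order in which they joined the backlog. Each is taken through the designated activities at level $\theta/\kappa$ until it leaves.

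Since $\kappa^{-9}/s=\theta/\kappa$, we have
$$Cu_t\le\Big[\tfrac2\kappa(1-\theta)+\big(1-\tfrac2\kappa\big)\big(1+\tfrac\theta\kappa\big)\Big]\mathbf 1\le\big(1-\tfrac\theta\kappa\big)\mathbf 1.$$
The policy therefore respects the capacity constraints. The histories of the current jobs in different episodes are independent and identically distributed.

Within an episode, let $X^c$ be the vector of current jobs. Let $Z$ be the sum of the jumps $\xi_e$ of their real and simulated events.

**Lemma 5.** *Let $Y$ be any path with $Y\ge0$ such that $Y-Z$ is continuous and nondecreasing in each coordinate. Then $X^c\le Y$ throughout the episode.*

**Proof:** The inequality holds at the start and is preserved between events. A real event moves both sides equally. A simulated event leaves $X^c$ unchanged and lowers $Y$ only in a coordinate $i$ with $X^c_i=0$, where $Y_i$ remains nonnegative. $\square$

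The path $Y$ is used only in the analysis and may depend on the future.

**Theorem 2.** *If (10) holds, then $\lambda_{\hat\pi}\le(1+3/\kappa)\,s\Lambda$.*

**Proof:** By (10) and (2), $F(\hat r)\le2\kappa^{10}$. Since $\sum_t\omega_tc^Tx_t^+\le\mathrm{cost}+\kappa\,\mathrm{viol}$, we have
$$\mathrm E\sum_t\omega_tc^Tx_t^++\tfrac12\kappa^{800}\,\mathrm E[\mathrm{viol}]\le F(\hat r).\tag{11}$$
Write $u_t=\bar u+v_t'/\hat s$. Then $v'_0=0$, and $\|v'_t\|_\infty\le2\kappa^{100}$ always. Over period $t$, the process $Z/\hat s$ has linear drift with total displacement $-Rv'_{t-1}$. Denote its martingale increment over that period by $\zeta_t$.

*The good event.* Let $\mathcal G$ be the event that

1. $\mathrm{viol}\le\kappa^{-9}$;
2. $\sum_{t\le H}\|\zeta_t-\Xi g_t\|_\infty\le1$;
3. within each period, the martingale part of $Z/\hat s$ stays within $\kappa$ of its initial value in every coordinate.

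By (11), the first condition fails with probability at most $\kappa^{-780}$.

For the second, note that $|q_e(u_t)-\bar q_e|\le2\kappa^{109}\theta$. By (5), each event type contributes at most $O(1)/\hat s+(2\kappa^{109}\theta)^{1/2}\le\kappa^{55}\sqrt\theta$ per period to the expectation of the sum. The condition thus fails with probability at most $\kappa^{116}\sqrt\theta\le\kappa^{-780}$.

For the third, each coordinate of the martingale has jumps of size at most one and variance at most $\kappa$ per period. By Bernstein's maximal inequality, its deviation exceeds $y$ with probability at most $2\exp(-y^2/(2\kappa+y))$. Taking $y=\kappa$ and adding the failure probabilities gives $\Pr(\mathcal G^c)\le\kappa^{-700}$.

*Queue lengths on the good event.* Let $\bar x$ and $\bar z$ be continuous paths that vanish in period 1. During period $t+1$, let them move linearly by $x_t-x_{t-1}$ and $\zeta_t-Rv'_t$, respectively. At fraction $\varphi$ of that period, $Z/\hat s-\bar z$ equals $(1-\varphi)\zeta_t$ plus the martingale increment since the period began. Hence $\|Z/\hat s-\bar z\|_\infty\le2\kappa$ on $\mathcal G$.

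The increment of $\bar x-\bar z$ over period $t+1$ is
$$(x_t-x_{t-1}-\Xi g_t+Rv_t)+(\Xi g_t-\zeta_t)+R(v'_t-v_t).$$
On $\mathcal G$ we have $\sum_t\|v'_t-v_t\|_1\le\kappa^{-9}$. Let $d(\cdot)$ be the vector of cumulative decreases of the coordinates of $\bar x-\bar z$. Then $0\le d\le2\cdot\mathbf 1$ on $\mathcal G$. The path
$$Y=Z+\hat s\big(\bar x-\bar z+d+(2\kappa+1)\mathbf 1\big)$$
satisfies the hypotheses of Lemma 5, because $\bar x\ge-\mathbf 1$. It follows that
$$X^c\le\hat s(\bar x+5\kappa\mathbf 1)\quad\text{on }\mathcal G.\tag{12}$$

*Queue lengths on the bad event.* Lemma 5 also applies to $Y=Z+\sup\|Z\|_\infty\mathbf 1$, where the supremum is over the episode. So $B^*=\sup\|X^c\|_1/\hat s$ is at most $2\kappa\sup\|Z\|_\infty/\hat s$. The drift contributes at most $2\kappa^{161}$ to $\sup\|Z\|_\infty/\hat s$. By the Bernstein bound, the martingale contributes $O(\kappa^{62})$ in $L^4$. Hence $\|B^*\|_{L^4}\le\kappa^{163}$, and the Cauchy–Schwarz inequality gives
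$$\mathrm E\big[(B^*)^2\,1_{\mathcal G^c}\big]\le1.\tag{13}$$

The time average of $c^T\bar x$ over an episode is at most $\sum_t\omega_tc^Tx_t^+$. By (11)–(13), current jobs incur average cost at most $\hat s\,(F(\hat r)+5\kappa^2+\kappa)$.

*The backlog.* Let $\hat sB$ be the number of current jobs at the end of an episode. On $\mathcal G$, (12) and the cap on $x_H$ give
$$B\le\|x_H^+\|_1+5\kappa^2\le2\kappa^{37}.$$
By (11), $\mathrm E\|x_H^+\|_1\le2\kappa^{12}$. Multiplying these bounds and using (13), we obtain $\mathrm EB^2\le7\kappa^{49}$.

The service requirement of a backlog job is the absorption time of a Markov chain, with mean at most $\kappa$ from every state. Its second moment is therefore at most $2\kappa^2$. The time $W$ needed to clear the batch left by one episode satisfies
$$\|W\|_{L^2}\le\sqrt2\,\kappa\cdot\frac\kappa\theta\cdot\hat s\,\|B\|_{L^2}\le\sqrt2\,\kappa^{10}\tau\|B\|_{L^2}\le\tfrac12H\tau .$$
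The batches form a single-server queue with independent, identically distributed service times and constant interarrival time $(H+1)\tau$. Kingman's inequality [19] bounds the mean wait of every batch by
$$\frac{\mathrm{Var}\,W}{2((H+1)\tau-\mathrm EW)}\le\|W\|_{L^2}.$$
This wait is independent of the batch itself. The expected total time that the jobs of a batch spend in the backlog is thus at most
$$2\hat s\,\|B\|_{L^2}\|W\|_{L^2}\le20\kappa^{59}\hat s\tau .$$
Multiplying by $\max_ic_i\le\kappa$ and dividing by the length of an episode shows that the backlog has average cost at most $20\hat s$.

Adding the two costs gives $\lambda_{\hat\pi}\le\hat s(\Lambda+6\kappa^2)$. By (2), $6\kappa^2\hat s\le12\kappa^{-2}\lambda^*\le12\kappa^{-2}\lambda_{\hat\pi}$. Rearranging proves the claim. $\square$

Our main result combines the two phases. We now drop the standing conventions on $\kappa$ and $\theta$. The *size* of a linear program is its number of variables and constraints.

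**Theorem 3.** *There is an absolute constant $A$ with the following property. Let Assumptions 1 and 2 hold with $\kappa\ge2$, and let $0<\varepsilon\le1$ and $\rho<1$.*

*(a) If $1-\rho\le(\varepsilon/\kappa)^A$, a first-phase ALP of size $(\kappa/\varepsilon)^{O(\varepsilon^{-1}\log(\kappa/\varepsilon))}$ yields a number $\hat\lambda$ and a policy $\hat\pi$ such that, with probability at least $0.9$,*
$$\lambda^*\le\lambda_{\hat\pi}\le\hat\lambda\le(1+\varepsilon)\lambda^* .$$

*(b) If $1-\rho\le\kappa^{-A}$, a first-phase ALP of size $\kappa^{O(1)}$ gives the same conclusion with $A\ln\kappa$ in place of $1+\varepsilon$.*

*(c) At every load, policies obtained from programs of no larger size satisfy, with the same probability, the respective bounds*
$$\lambda_{\hat\pi}\le(1+\varepsilon)\lambda^*+(\kappa/\varepsilon)^{A+1}\qquad\text{and}\qquad\lambda_{\hat\pi}\le(A\ln\kappa)\lambda^*+\kappa^{A+1}.$$

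**Proof:** For (a), increase $\kappa$ to an integer that is at least $20/\varepsilon$ and at least the absolute constant required above. The new value is at most a fixed power of the original $\kappa/\varepsilon$. For a suitable $A$, it therefore satisfies $\theta\le\kappa^{-2000}$. Take $D=\lceil5L/\varepsilon\rceil$ and $\hat\lambda=(1+3/\kappa)s\Lambda$. Theorems 1 and 2 give
$$\lambda_{\hat\pi}\le\hat\lambda\le e^{5/\kappa+2L/D}\lambda^*\le e^{0.65\varepsilon}\lambda^*\le(1+\varepsilon)\lambda^* .$$

For (b), enlarge $\kappa$ in the same way with $\varepsilon=1$ and take $D=2$. Then $\gamma^{-2}=4L=O(\ln\kappa)$.

For (c), use the policy of Lemma 1(b) whenever the condition on the load fails. $\square$

The data of (9) can be rounded to $\kappa^{O(D)}$ bits with negligible effect on $\hat F$ over the box. The first phase therefore runs in time polynomial in its size and the length of the input. At each review, the policy evaluates the polynomials $v_t$, together with one Poisson distribution function and one normal quantile for each event type. We have treated these evaluations as exact.

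**Example 1.** *Consider a multiclass network with $n$ classes, each served at one station. Suppose its rates, mean remaining service times, holding costs and reciprocal holding costs are at most $n^{O(1)}$. The routes may be re-entrant, and every station may be a bottleneck. For fixed $\varepsilon$ and all $1-\rho$ below an inverse polynomial in $n$, a linear program of size $n^{O(\log n)}$ gives a policy within a factor $1+\varepsilon$ of optimal.*

## 7 Conclusions

We have shown that, in heavy traffic and under Assumptions 1 and 2, near-optimal average-cost control of a queueing network does not require effort exponential in the number of buffers. Polynomials in the state can fail at every degree in the usual program. Polynomials in the noise succeed at logarithmic degree, and the same linear program supplies both an estimate of the optimal average cost and a policy that attains it.

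The result concerns computational complexity, and the exponents in our proofs are far too large for practical use. The policy uses randomization and memory, and it is not greedy with respect to an approximate differential cost function.

Several questions remain. We do not know whether a constant factor can be obtained in polynomial time for all such networks. Lemma 4 suggests that every even degree $D$ may give a factor $1+O(\log\kappa/D)$, apart from lower-order terms, but we have proved this only for $D=2$ and $D\ge L$. Finally, when Assumption 2 fails, the controller can change the covariance of the noise by changing the nominal flows. The relaxation is then no longer linear, and our argument does not apply.

# References

[1] B. Ata, J. Guang, J.M. Harrison, and N. Si. Diffusion-based policies for dynamic control of stochastic processing networks. arXiv:2608.14289, 2026.

[2] B. Ata, J.M. Harrison, and N. Si. Singular control of (reflected) Brownian motion: A computational method suitable for queueing applications. arXiv:2312.11823, 2023.

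[3] B. Ata and S. Kumar. Heavy traffic analysis of open processing networks with complete resource pooling: Asymptotic optimality of discrete review policies. *Annals of Applied Probability*, 15, 2005.

[4] D. Bampou and D. Kuhn. Scenario-free stochastic programming with polynomial decision rules. In *IEEE Conference on Decision and Control*, 2011.

[5] D. Bertsimas, D.A. Iancu, and P.A. Parrilo. A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE Transactions on Automatic Control*, 56, 2011.

[6] D. Bertsimas, I.C. Paschalidis, and J.N. Tsitsiklis. Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance. *Annals of Applied Probability*, 4, 1994.

[7] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[8] T.C. Brown and M.G. Nair. A simple proof of the multivariate random time change theorem for point processes. *Journal of Applied Probability*, 25, 1988.

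[9] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing*, 41, 2012.

[10] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. In *Conference on Learning Theory*, 2024.

[11] J.G. Dai and W. Lin. Asymptotic optimality of maximum pressure policies in stochastic processing networks. *Annals of Applied Probability*, 18, 2008.

[12] D.P. de Farias and B. Van Roy. Approximate linear programming for average-cost dynamic programming. In *Advances in Neural Information Processing Systems 15*, 2003.

[13] D.P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, 29(3):462–478, 2004.

[14] D.P. de Farias and B. Van Roy. A cost-shaping linear program for average-cost approximate dynamic programming with performance guarantees. *Mathematics of Operations Research*, 31(3):597–620, 2006.

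[15] V.V. Desai, V.F. Farias, and C.C. Moallemi. Approximate dynamic programming via a smoothed linear program. *Operations Research*, 60, 2012.

[16] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38, 2010.

[17] J.M. Harrison. The BIGSTEP approach to flow management in stochastic processing networks. In *Stochastic Networks: Theory and Applications*. Oxford University Press, 1996.

[18] J.M. Harrison. Brownian models of open processing networks: Canonical representation of workload. *Annals of Applied Probability*, 10, 2000.

[19] J.F.C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49, 1962.

[20] A.R. Klivans, R. O'Donnell, and R.A. Servedio. Learning geometric concepts via Gaussian surface area. In *IEEE Symposium on Foundations of Computer Science*, 2008.

[21] S. Kumar and P.R. Kumar. Performance bounds for queueing networks and scheduling policies. *IEEE Transactions on Automatic Control*, 39, 1994.

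[22] S. Li, A.A. Cire, A. Diamant, and V. Sarhangian. Dual-based weight selection for approximate linear programming. arXiv:2608.24629, 2026.

[23] S.P. Meyn. Sequencing and routing in multiclass queueing networks. Part II: Workload relaxations. *SIAM Journal on Control and Optimization*, 42(1):178–217, 2003.

[24] C.H. Papadimitriou and J.N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24, 1999.

[25] P. Schweitzer and A. Seidmann. Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications*, 110:568–582, 1985.

[26] D. Shah, N.S. Walton, and Y. Zhong. Optimal queue-size scaling in switched networks. *Annals of Applied Probability*, 24(6):2207–2245, 2014.

[27] M.H. Veatch. Approximate linear programming for average cost MDPs. *Mathematics of Operations Research*, 38:535–544, 2013.
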